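\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Yh}{\widehat Y}
\newcommand{\Ah}{\widehat A}
\newcommand{\Dh}{\widehat D}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Tracing the Grapevine: Persistent Biases, Forwarding Histories, and the Threshold for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study word-of-mouth learning on a regular tree. Each person distorts messages at fixed personal rates, drawn independently from a population distribution, and messages are dropped at a known rate that does not depend on content. The learner sees who relayed each message, but knows neither anyone's rates nor their distribution. When everyone has the same rates, uncertainty about them is known to prevent learning from distant sources. We show that this conclusion is reversed when people differ both in fidelity and in slant. Above an explicit threshold on breadth, the learner's belief converges to the truth as depth grows, provided that some chain avoids people who ignore what they hear. The threshold is strictly below that of a homogeneous population with the same average rates, even one whose rates are known. It is sharp if everyone who listens errs in both directions: below it, nothing is learned even when the distribution is known. We also find a fraction of each forwarding history beyond which truncated histories suffice. Under a smoothness condition, any smaller fraction yields no learning.
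\end{abstract}

\thispagestyle{empty}
\setcounter{page}{0}
\newpage

\begin{flushright}
\emph{Name for us your men.}\\
Reported by Ibn Sirin, on the demand for chains of transmission
\end{flushright}

\section{Introduction}

Most of what people believe about medicine or public affairs reaches them through intermediaries, and intermediaries have habits. One acquaintance repeats things carefully, a second tends to make them sound alarming, and a third says the same thing whatever he was told. A listener rarely knows the habits of people many steps away. A platform can, however, record who forwarded a message without judging what it says. Is such a record enough to recover the truth? How much of it has to be kept?

\citet{jmm2020} give a reason for pessimism. In their model a binary message passes along chains of length $T$. At each step it survives with probability $p$ and mutates at rates $\mu_{01}$ and $\mu_{10}$ that are common to everyone. Write $M=1-\mu_{01}-\mu_{10}$. If the rates are known, the threshold for learning on a tree of breadth $d$ is $d=1/(pM^2)$. If their ratio is slightly uncertain, then nothing is learned as $T$ grows, at any breadth. \citet[Section 2]{jmm2026} raise the possibility that each person has a bias of his own, and suggest that the resulting correlation would make learning harder still.

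We show that personal biases can instead make learning possible. We keep the tree, and we keep all sources at the same distance. Each person's mutation rates are drawn once from a distribution $F$ and apply to every message that he relays. We assume that the population is \emph{diverse}: people differ in their fidelity $M$, and also in the proportions in which they make the two kinds of error. Every $F$ with a density qualifies.

Our first result is the threshold for a learner who sees forwarding histories. Let $m=\E[M]$, and let $\alpha>1$ solve
\[
d^{\,1-\alpha}\,\E[M^{2\alpha}]=m^2 .
\]
If $d>1/(pm^{2/\alpha})$, the learner learns the state, whatever her prior over diverse populations. The one exception is unavoidable: she cannot learn if every chain contains someone who ignores what he hears. If $d<1/(pm^{2/\alpha})$, and everyone who listens errs in both directions, then she learns nothing, even if she is told $F$. So ignorance of $F$ does not move the threshold. Moreover, $m^{2/\alpha}>m^2$. An unknown diverse population can therefore transmit the truth when a known homogeneous population with the same average rates cannot.

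Two forces lie behind this. First, a faithful relay passes along the disagreements among his informants, while an unfaithful one flattens them. Faithful chains can thus be recognized without knowing the state, and this lowers the threshold. Second, the gap between what faithful and unfaithful people report moves in the direction of the truth as one gets closer to the sources. This identifies the state without any knowledge of the population's average bias.

Our second result concerns a platform that keeps only the most recent fraction $\beta$ of each history. Above the breadth threshold, we give a formula for a number $\beta^*\in(0,1)$ such that the learning result continues to hold for $\beta>\beta^*$. If slants are smoothly distributed, nothing is learned for $\beta<\beta^*$. For such populations, a label naming any fixed number of recent forwarders is useless in the limit, although the platform never has to name the sources or anyone close to them.

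\paragraph{Some Background and Earlier Work}

The closest papers are \citet{jmm2020,jmm2026}, from which we take the communication process and the question. The first suggests that tracing histories could help. The second observes that comparing messages known to have traveled different distances helps to identify common mutation rates. That comparison is unavailable here, since all messages travel the same distance. Their impossibility result is related to the identification failure in \citet{acy2016}.

Diversity aids identification in the model of \citet{dgh2023}, where agents with different signal precisions track a moving state. \citet{sy2016} study how people learn the persistent perspectives of those they consult. \citet{immorlica2026} show that dispersion in the quality of sources benefits a learner who is told each source's signaling scheme. Our learner is told only names, and the threshold is determined by how much she can infer about quality.

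Estimating reliability without ground truth goes back to \citet{ds1979}; see also \citet{kos2014}. There, workers answer many questions and are observed directly. Here there is one question, and a person is observed only through the unknown distortions of everyone between him and the learner. Inferring the interior of a tree from correlations along shared paths is the idea behind network tomography \citep{caceres1999}.

The homogeneous threshold has the form of the Kesten--Stigum bound for broadcasting on trees \citep{ekps2000}. Ours comes from large deviations of a branching random walk, and we count faithful chains by the method of \citet{biggins1977}. The negative results adapt the second-moment method for mixtures \citep{is2003}.

\section{The Model of Relay with Persistent Biases}\label{model}

The state is $\omega\in\{0,1\}$, and the learner assigns prior probability $\theta\in(0,1)$ to $\omega=1$. She sits at the root of a tree of depth $T$ in which she and every non-leaf agent have $d\ge2$ informants. We name agents by words over $\{1,\dots,d\}$. The informants of $v$ are $v1,\dots,vd$, the length $|v|$ is the distance to the learner, and $1^j$ denotes $j$ repetitions of the letter $1$. Agent $w$ is \emph{behind} $v$ if $v$ is a proper prefix of $w$. The agents at distance $T$ are the \emph{sources}.

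Each agent $v$ has a \emph{type} $(\mu_{01}(v),\mu_{10}(v))$, a pair of nonnegative numbers with sum at most one. Types are independent draws from $F$, and are independent of the state. We call $M_v=1-\mu_{01}(v)-\mu_{10}(v)$ the agent's \emph{fidelity}.

Each source starts with a message equal to $\omega$. Every agent, sources included, handles each message separately. He passes it on with a known probability $p\in(0,1]$. If he does, he turns a $0$ into a $1$ with probability $\mu_{01}(v)$ and a $1$ into a $0$ with probability $\mu_{10}(v)$. Given the types, all of these draws are independent.\footnote{If types were redrawn for each message, we would be back in the model of \citet{jmm2020}, with the average rates. Histories would then be uninformative, since the chains would be independent and identically distributed.}

The learner sees the content of each message that arrives and the chain along which it came. She sees no types. She has a prior over $F$, independent of $\omega$, and $b_T$ denotes her posterior probability that $\omega=1$.

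Let $m=\E[M]$, $m_2=\E[M^2]$ and $m_3=\E[M^3]$. When $m<1$, put
\[
\rho=\frac{\E[\mu_{01}]}{\E[\mu_{01}]+\E[\mu_{10}]},\qquad B_v=(1-\rho)\mu_{01}(v)-\rho\,\mu_{10}(v).
\]
Here $\rho$ is the long-run frequency of $1$'s, and $B_v$, which has mean zero, is the agent's \emph{slant} relative to the population. If a message heard by $v$ is $1$ with probability $y$, then the message he sends is $1$ with probability $f_v(y)=\mu_{01}(v)+M_vy$. Equivalently,
\begin{equation}\label{affine}
f_v(\rho+x)=\rho+B_v+M_vx .
\end{equation}
Averaged over types, a message sent from distance $j$ is $1$ with probability $\rho+x_j$, where
\[
x_j=(\omega-\rho)\,m^{T+1-j}.
\]

We say that $F$ is \emph{diverse} if neither $M$ nor $B$ is almost surely constant. This implies $0<m<1$ and $0<\rho<1$, so the sign of $x_j$ determines the state. We say that $F$ is \emph{two-sided} if, almost surely, an agent with $M>0$ has $\mu_{01}>0$ and $\mu_{10}>0$. A distribution with a density has both properties.

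An agent with $M=0$ is an \emph{ideologue}: what he says does not depend on what he heard. Let $O_T$ be the event that some chain from a source to the learner contains no ideologue. Outside $O_T$, the messages are independent of the state. If $F$ has no ideologues, then $O_T$ has probability one.

We say that the learner \emph{learns the state} on a set $\mathcal L$ of distributions if, for every prior concentrated on diverse distributions,
\[
|b_T-\omega|\;\mathbf 1\{F\in\mathcal L\}\,\mathbf 1_{O_T}\to0\quad\text{in probability as }T\to\infty .
\]
She need not know that $F$ belongs to $\mathcal L$. We say that \emph{nothing can be learned} at $F$ if, given $F$, the total variation distance between the laws of her observations in the two states tends to zero. Then $b_T\to\theta$ in probability under any prior concentrated on such distributions, including a prior that is certain of $F$.

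\section{Learning from Forwarding Histories}

\subsection{The Threshold}

With the convention $0^0=0$, define
\[
\psi(t)=\log\frac{d^{\,1-t}\,\E[M^{2t}]}{m^2},\qquad t\ge0 .
\]
For diverse $F$, this function is continuous, convex and strictly decreasing, and it tends to $-\infty$. Also $\psi(1)=\log(m_2/m^2)>0$. It therefore has a unique zero $\alpha=\alpha(F,d)$, and $\alpha>1$.

\begin{theorem}\label{main}
Suppose that the learner sees complete forwarding histories.
\begin{enumerate}
\item She learns the state on the set of diverse $F$ with $p\,d\,m^{2/\alpha}>1$.
\item If $F$ is diverse and two-sided and $p\,d\,m^{2/\alpha}<1$, then nothing can be learned.
\end{enumerate}
\end{theorem}

Proofs are collected in the Appendix.

The condition in part 1 can be rewritten as $d\,p^\alpha\,\E[M^{2\alpha}]>1$. It implies $d\Pr(M>0)>1$, so the probability of $O_T$ stays bounded away from zero.

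For an example, let a fraction $q\in(0,1)$ of agents have fidelity $\bar M>0$, and let the others be ideologues of both persuasions. Then $m=q\bar M$ and
\[
\alpha=1+\frac{\log(1/q)}{\log(d/\bar M^2)} .
\]
Take $d=4$, $q=1/2$ and $\bar M=0.9$. Since $dm^2=0.81$, a homogeneous population with the same average rates conveys nothing in the limit, even if its rates are known and no message is dropped. In the diverse population $\alpha\approx1.43$, and part 1 applies for every $p\ge0.77$.

The case $\bar M=p=1$ is the disinformation example of \citet[Appendix B]{jmm2020}, with each ideologue now fixed in place. The condition in part 1 becomes $dq>1$. This is exactly the condition under which arbitrarily long uncontaminated chains exist with positive probability.

\subsection{Identifying the State with Unknown Mutation Rates}

Let $\Gamma_v$ be the product of the fidelities on the path from $v$ to the learner, including $M_v$. We call it the \emph{gain} of $v$. Let $n_j=p^Td^{\,T-j}$ be the expected number of messages that arrive through a given agent at distance $j$, and define
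\[
\Yh_v=\frac{\text{number of $1$'s that reach the learner through $v$}}{n_{|v|}} .
\]
The product
\[
V_z=(\Yh_{z11}-\Yh_{z21})(\Yh_{z12}-\Yh_{z22})
\]
measures how much of the disagreement between $z1$ and $z2$ reaches the learner. On average it is proportional to $\Gamma_z^2$. For $i=0,1,2$, let
\begin{equation}\label{defA}
A_{v,i}=(\Yh_{w11}-\Yh_{w2})\;V_{w121^{2-i}},\qquad\text{where } w=v1^i .
\end{equation}
The first factor measures which way agent $w1$ leans relative to his neighbor $w2$. The second uses different messages to measure how faithful $w1$ is. Raising $i$ moves the comparison one step toward the sources.

Put $R_0=\E[BM^2]$, $R_1=\Cov(M,M^2)$ and $\kappa=m_3/m_2$. Since $M$ is nonnegative and not constant, $R_1>0$.

\begin{lemma}\label{moments}
Fix a diverse $F$, the state, and an agent $v$ with $|v|\le T-6$. Let $x=x_{|v|+2}$ and $\sigma^2=2\Var(B+Mx_{|v|+6})$. Conditional on the types on the path from $v$ to the learner, $A_{v,i}$ has mean
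\[
\Gamma_v^3\,\sigma^2m_2^3\;\kappa^i\,(R_0+R_1x\,m^{-i})
\]
and second moment at most $(\Gamma_v^2+2/n_{|v|+6})^3$.
\end{lemma}

The three means thus have the form $a_i=W\kappa^i(R_0+R_1xm^{-i})$ with $W\ge0$. Suppose that $W>0$. If $R_0=0$, then $a_0$ has the sign of $x$. If $R_0\neq0$, faithful people have a slant of their own, which swamps $x$. But
\begin{equation}\label{det}
a_0a_2-a_1^2=W^2\kappa^2(1-1/m)^2\,R_0R_1\,x ,
\end{equation}
and $a_0$ has the sign of $R_0$ when $x$ is small. So $a_0(a_0a_2-a_1^2)$ has the sign of $x$. In neither case does the learner have to estimate $\rho$.

This also gives the intuition for the threshold. Differences among the informants of $v$ reach the learner scaled by $\Gamma_v$, against sampling noise of order $n_{|v|}^{-1/2}$. Call $v$ \emph{audible} if $n_{|v|}\Gamma_v^2>1$. Each audible agent supplies about one observation, whose distribution the state shifts by about $m^{T-|v|}$. The learner's information should therefore be governed by
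\[
\sum_{v\text{ audible}}m^{2(T-|v|)} .
\]
Distant agents are worth more but are less often audible. The exponent $\alpha$ balances these two effects.

\subsection{The Need for Both Kinds of Diversity}

Part 1 of Theorem \ref{main} fails if either half of the diversity assumption is removed.

\begin{proposition}\label{both}
Suppose that the learner sees complete forwarding histories.
\begin{enumerate}
\item Let everyone have the same known fidelity $M\in(0,1)$. Let $\mu_{01}(v)=\nu+\xi_v$, where the $\xi_v$ are independent draws from a known law, and the learner's prior on the common component $\nu$ has a density. Then $b_T\to\theta$ in probability, for all $d$ and $p$.
\item Let $B=0$ almost surely, with $m,\rho,p\in(0,1)$. If $p\,d\,m^2<1$, then nothing can be learned.
\end{enumerate}
\end{proposition}

It follows that bias can help. Take a nonconstant distribution of fidelities in $(0,1)$, and suppose that $p<1$ and $pdm^2<1<pdm^{2/\alpha}$. If everyone errs equally in the two directions, nothing can be learned. Now keep the fidelities, and give each agent an arbitrarily small personal slant in a random direction. The learner then learns the state. The slants act as test signals that reveal which chains are faithful.

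\section{Limiting What the Platform Records}\label{trunc}

Complete histories expose the origin of every message, which a platform may wish to avoid. Suppose that it reports only the last $\lfloor\beta T\rfloor$ people who handled a message, for some $\beta\in(0,1]$. The learner then observes, for each agent at distance $\lfloor\beta T\rfloor$, how many $0$'s and how many $1$'s came through him.

For diverse $F$ with $pdm^{2/\alpha}>1$, define
\[
\beta^*=\max_{0\le t<\alpha}\ \frac{\log(1/m^2)-t\log(pd)}{\psi(t)} .
\]
Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance. We call $F$ \emph{smooth} if it is two-sided and, for some constant $C$, the laws of $(\mu_{01},M)$ and $(\mu_{01}+zM,M)$ satisfy $H^2\le Cz^2$ for all $z\in[0,1]$. This holds, for instance, if conditional on each positive value of $M$, the rate $\mu_{01}$ has a density whose square root is Lipschitz on $\mathbb R$, with a common constant.

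\begin{theorem}\label{memory}
For every diverse $F$ with $p\,d\,m^{2/\alpha}>1$, we have $0<\beta^*<1$. Suppose that the platform reports a fraction $\beta$ of each history.
\begin{enumerate}
\item The learner learns the state on the set of such $F$ with $\beta>\beta^*$.
\item If such an $F$ is smooth and $\beta<\beta^*$, then nothing can be learned.
\end{enumerate}
\end{theorem}

In the example with fidelities $0$ and $\bar M$, the function $\psi$ is affine and
\[
\beta^*=\frac{\log(1/m^2)}{\log(dq/m^2)} .
\]
With $d=10$, $q=\bar M=0.95$ and any $p\ge0.13$, this is about $0.084$. In the limit of long chains, the platform can discard nine tenths of each history.

The reason for part 2 is that more messages through the same person do not average out his slant. Only more people do, and the learner has to be able to tell those people apart.

\section{Learning without a Prior}\label{rule}

The positive parts of both theorems come from a rule that uses no information about $F$. It searches for many agents with similar gains, and adds up their statistics (\ref{defA}).

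Fix a tuning parameter $\varepsilon\in(0,\beta)$, and put $r=\lceil\varepsilon^2T\rceil$ and $L=e^{\varepsilon T}$. A \emph{test} is a pair $(k,\gamma)$, with $k\ge1$ an integer and $\gamma\in\{1,\frac12,\frac14,\dots\}$, such that
\begin{equation}\label{adm}
k+r+6\le(\beta-\varepsilon)T\qquad\text{and}\qquad\gamma^2n_{k+r+6}\ge T^2 .
\end{equation}
There are $O(T^2)$ tests, and each has three steps.

\medskip\noindent\textbf{Selection.} For each agent $u$ at distance $k$, and each $0\le j<r$, compute
\[
S_{u,j}=|\Yh_{u1^j21}-\Yh_{u1^j22}| .
\]
Select the agent $v=u1^r$ if $\gamma\le S_{u,j}\le\gamma L$ for all $j$. This step uses only branches that leave the path between $u$ and $v$, and so uses no message that passes through $v$. Let $\mathcal V$ be the set of selected agents and $N$ its size.

\medskip\noindent\textbf{Aggregation.} Compute
\[
\Ah_i=\sum_{v\in\mathcal V}A_{v,i},\qquad \Dh=\Ah_0\Ah_2-\Ah_1^2,\qquad \Delta=T^2\sqrt N\,\gamma^3L^6 .
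\]

\noindent\textbf{Verdict.} The test gives a verdict in either of two cases.
\begin{itemize}
\item[(I)] If $|\Ah_0|>\Delta$ and $|\Dh|>4\Delta\max_i|\Ah_i|+2\Delta^2$, the verdict is $1$ when $\Ah_0\Dh>0$, and $0$ otherwise.
\item[(II)] If $\Delta<|\Ah_0|<N\gamma^3/T$, the verdict is $1$ when $\Ah_0>0$, and $0$ otherwise.
\end{itemize}

The rule announces the first verdict in some fixed order, and abstains if there is none. By (\ref{adm}), it needs only the last $\lfloor\beta T\rfloor$ steps of each history. Its performance is governed by
\begin{equation}\label{expo}
\mathcal E(\beta)=\min_{0\le t\le\alpha}\big\{t\log(pd)+\beta\psi(t)+\log m^2\big\}.
\end{equation}

\begin{proposition}\label{works}
Fix a diverse $F$ and the state.
\begin{enumerate}
\item For every $\varepsilon\in(0,\beta)$, the probability that the rule announces the wrong state tends to zero.
\item If $\mathcal E(\beta)>0$, then for all $\varepsilon$ below some positive bound that depends on $F$, the probability that $O_T$ occurs and the rule abstains tends to zero.
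\end{enumerate}
\end{proposition}

\section{Concluding Remarks}

Uncertain bias defeats a learner who faces identical intermediaries. When intermediaries differ persistently in fidelity and slant, and can be told apart, she can calibrate them against one another using messages about a single question. This gives platforms an alternative to caps on forwarding. Recording histories, like imposing a cap, requires no judgment about content, and only a fraction of each history is needed.

Our results are limits as depth grows, and the rule in Section \ref{rule} is built to reach the threshold rather than to perform well on short chains. We have not treated the boundary cases $pdm^{2/\alpha}=1$ and $\beta=\beta^*$. Irregular networks, content-dependent dropping, and agents who forge histories or adapt to the learner's rule are also outside the model.

\appendix
\section{Proofs}

Unless we say otherwise, a diverse $F$ and the state are fixed. Constants $c,C>0$ may depend on $F,d,p,\beta,\varepsilon$, but not on $T$ or on the test. ``With high probability'' means with probability tending to one as $T\to\infty$.

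We assign types on the infinite $d$-ary tree, so that all depths share one probability space. The events $O_T$ decrease to the event $O_\infty$ that some infinite path from the learner contains no ideologue. Hence $\Pr(O_T\setminus O_\infty)\to0$.

Besides the inequalities of Chebyshev and Bernstein, we use three standard facts.
\begin{itemize}
\item[(F1)] A Galton--Watson process whose offspring number is not identically one tends to infinity almost surely on survival \citep[Chapter I]{an1972}.
\item[(F2)] If the offspring number is bounded and has mean $\bar z>1$, then the size of generation $i$, divided by $\bar z^{\,i}$, converges almost surely. The limit is positive with positive probability (same reference).
\item[(F3)] If $\xi_1,\dots,\xi_n$ are independent copies of a nonconstant random variable, and $c_1,\dots,c_n$ are nonzero, then $\sup_z\Pr(\sum_ic_i\xi_i=z)\le C/\sqrt n$, where $C$ depends only on the law of $\xi_1$. This is a case of the Kolmogorov--Rogozin inequality \citep{rogozin1961}.
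\end{itemize}

Let $\Phi_v$ be the composition of the maps $f_u$ along the path from $v$ to the learner, with $f_v$ applied first. It is affine with slope $\Gamma_v$. Given the types, the messages of different sources are independent. That of source $\ell$ arrives with probability $p^T$, and if it arrives it is $1$ with probability $y_\ell=\Phi_\ell(\omega)$. So, given the types, $\Yh_v$ has variance at most $1/n_{|v|}$. Its mean $Y_v$ is the average of $y_\ell$ over the sources whose chains contain $v$.

Define
\begin{equation}\label{rec}
X^{(0)}_v=B_v+M_v(\omega-\rho),\qquad X^{(h)}_v=B_v+\frac{M_v}{d}\sum_{i=1}^dX^{(h-1)}_{vi},
\end{equation}
and write $X_v=X_v^{(T-|v|)}$. This variable lies in $[-\rho,1-\rho]$, has mean $x_{|v|}$, and depends only on the types of $v$ and of those behind him. By (\ref{affine}),
\begin{equation}\label{YX}
Y_{vi}=\Phi_v(\rho)+\Gamma_vX_{vi}.
\end{equation}

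\subsection{The Rule}

\pf{Lemma \ref{moments}}
Condition on the types on the paths from $z1$ and $z2$ to the learner. The four variables in $V_z$ are then independent. By (\ref{YX}), $\Yh_{zij}$ has conditional mean $\Phi_z(\rho)+\Gamma_z(B_{zi}+M_{zi}x_{|z|+2})$. The two factors of $V_z$ thus have the same conditional mean. Averaging its square over the types of $z1$ and $z2$ gives
\begin{equation}\label{EV}
\E[V_z\mid\text{types on the path from }z]=2\,\Gamma_z^2\Var(B+Mx_{|z|+2}).
\end{equation}

Now let $w=v1^i$ and $z=w121^{2-i}$. Then $|z|=|v|+4$ for each $i$, and $x_{|w|+2}=xm^{-i}$. Condition on the types on the path from $w1$. The variables $\Yh_{w11}$, $\Yh_{w2}$ and $V_z$ are then independent. The difference of the first two has mean
\[
\Gamma_w\big(B_{w1}+(M_{w1}-m)\,xm^{-i}\big).
\]
There are $3-i$ agents from $w12$ to $z$ inclusive, so by (\ref{EV}) the mean of $V_z$ is $\Gamma_w^2M_{w1}^2m_2^{3-i}\sigma^2$. Multiplying, and averaging over the type of $w1$, gives
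\[
\Gamma_w^3\,m_2^{3-i}\sigma^2\,(R_0+R_1xm^{-i}).
\]
Given the types on the path from $v$, the mean of $\Gamma_w^3$ is $\Gamma_v^3m_3^i$. This proves the formula.

Given all types, $A_{v,i}$ is a product of three independent differences. Each has variance at most $2/n_{|v|+6}$. Each has mean at most $\Gamma_v$ in absolute value, since all the relevant $y_\ell$ lie in the interval $\Phi_v([0,1])$. This gives the second-moment bound.\eproof

Let $\zeta^{(h)}_w=M_w|X^{(h-1)}_{w1}-X^{(h-1)}_{w2}|$, which lies in $[0,M_w]$, and write $\zeta_w=\zeta_w^{(T-|w|)}$. By (\ref{YX}), the selection statistic $S_{u,j}$ estimates
\[
|Y_{u1^j21}-Y_{u1^j22}|=\Gamma_{u1^j}\,\zeta_{u1^j2}.
\]
The next lemma shows that the factor $\zeta$ is often of order one, and is rarely small without being zero.

\begin{lemma}\label{zeta}
There is $c_0\in(0,1)$ such that $\Pr(\zeta_w^{(h)}\ge c_0)\ge c_0$ for all large $h$. Moreover, $\Pr(0<\zeta_w^{(h)}\le\delta)\to0$ whenever $h\to\infty$ and $\delta\to0$.
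\end{lemma}

\pf{Lemma \ref{zeta}}
By (\ref{rec}) and induction, $\E|X_v^{(h+1)}-X_v^{(h)}|\le m^h$. So $X_v^{(h)}$ converges almost surely to a bounded limit $X_v^\infty$, which has mean zero and satisfies the same recursion. Its conditional mean given the type of $v$ is $B_v$, so it is not constant. Hence $\zeta_w^{(h)}$ converges almost surely to $\zeta^\infty=M_w|X^\infty_{w1}-X^\infty_{w2}|$, and $\Pr(\zeta^\infty>0)>0$. This gives the first claim.

Condition on the types of $w$ and of the agents at most $j$ steps behind him. Iterating the recursion writes $M_w(X^\infty_{w1}-X^\infty_{w2})$ as a constant plus a linear combination of the independent variables $X^\infty_z$, for $z$ exactly $j+1$ steps behind $w$. Let $K_j$ be the number of nonzero coefficients. For $z$ behind $w1$ or $w2$, the coefficient is nonzero exactly when no agent from $w$ to the predecessor of $z$ is an ideologue. By (F1), almost surely either $K_j=0$ eventually or $K_j\to\infty$.

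In the first case, $\zeta_w^{(h)}$ is eventually constant in $h$. For the second, (F3) gives $\Pr(\zeta^\infty=0,\ K_j\ge n)\le C/\sqrt n$ for all $j$ and $n$. So $\zeta^\infty>0$ almost surely on $\{K_j\to\infty\}$. Thus, almost surely, $\zeta_w^{(h)}$ is eventually zero or has a positive limit. The indicator of $\{0<\zeta_w^{(h)}\le\delta\}$ therefore tends to zero almost surely, which proves the second claim.\eproof

For a test $(k,\gamma)$, put
\[
x=x_{k+r+2},\qquad \sigma^2=2\Var(B+Mx_{k+r+6}),\qquad W=\sigma^2m_2^3\sum_{v\in\mathcal V}\Gamma_v^3,
\]
and $a_i=W\kappa^i(R_0+R_1xm^{-i})$. By (\ref{adm}), $x\to0$ and $\sigma^2\to2\Var(B)>0$, uniformly over tests.

\begin{lemma}\label{events}
With high probability, the following hold for all tests at once.
\begin{enumerate}
\item[(a)] $|S_{u,j}-\Gamma_{u1^j}\zeta_{u1^j2}|\le\gamma/2$ whenever $|u|=k$ and $0\le j<r$.
\item[(b)] Every $v\in\mathcal V$ has $\Gamma_v\le\gamma L^2$. In particular, $W\le CN\gamma^3L^6$.
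\item[(c)] If $N\ge T^6$, then $W\ge cN\gamma^3$.
\item[(d)] $|\Ah_i-a_i|\le\Delta$ for $i=0,1,2$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{events}}
(a) For $|w|\le k+r+6$, Bernstein's inequality, applied conditionally on the types, gives
\[
\Pr(|\Yh_w-Y_w|>\gamma/4)\le2e^{-n_{|w|}\gamma^2/35}\le2e^{-T^2/35}.
\]
Take a union bound over at most $d^{T+1}$ agents and $O(T^2)$ tests.

(b) Suppose that (a) holds and that $v=u1^r$ is selected with $\Gamma_v>\gamma L^2$. For each $j<r$, we have $\Gamma_{u1^j}\ge\Gamma_v$ and $\gamma/2\le\Gamma_{u1^j}\zeta_{u1^j2}\le2\gamma L$. Hence
\[
0<\zeta_{u1^j2}\le2/L\qquad\text{for all }j<r .
\]
These $r$ events concern disjoint subtrees, so they are independent. Each agent $u1^j2$ is at least $\varepsilon T$ steps from the sources. By Lemma \ref{zeta}, each event has probability at most some $\delta_T$, where $\delta_T\to0$. The probability that they all occur for some $u$ is at most $d^{T+1}\delta_T^{\,\varepsilon^2T}$, which tends to zero.

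(c) Under (a), selection of $v=u1^r$ implies $\Gamma_{u1^{r-1}}\ge\gamma/2$, and so $\Gamma_v\ge M_v\gamma/2$. For a fixed test, the set $\mathcal V$ is independent of the fidelities $(M_{u1^r})_{|u|=k}$. By Chebyshev's inequality,
\[
\Pr\Big(\sum_{v\in\mathcal V}M_v^3<Nm_3/2\ \Big|\ \mathcal V\Big)\le\frac{4}{Nm_3^2}.
\]
This is $O(T^{-6})$ when $N\ge T^6$. Take a union bound over tests.

(d) Fix a test. Condition on the types of all agents who are not behind any $u1^r$ with $|u|=k$, and on the messages whose chains contain no such $u1^r$. This determines $\mathcal V$, the gains of its members, and whether they all satisfy $\Gamma_v\le\gamma L^2$. For each $i$, the variables $(A_{v,i})_{v\in\mathcal V}$ are conditionally independent, with the moments given in Lemma \ref{moments}. So $\Ah_i$ has conditional mean $a_i$. When the bound on the gains holds and $T\ge2$, its conditional variance is at most
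\[
N(\gamma^2L^4+2\gamma^2/T^2)^3\le8N\gamma^6L^{12}=8\Delta^2/T^4 .
\]
Chebyshev's inequality, a union bound over tests, and (b) complete the proof.\eproof

\pf{Proposition \ref{works}, Part 1}
We show that, for large $T$, every verdict is correct on the event of Lemma \ref{events}. Recall that $x>0$ in state $1$ and $x<0$ in state $0$.

Let $D=a_0a_2-a_1^2$. By (d), $|\Dh-D|\le4\Delta\max_i|\Ah_i|+2\Delta^2$. In case (I), therefore, $a_0$ and $D$ are nonzero and have the signs of $\Ah_0$ and $\Dh$. By (\ref{det}), $W>0$ and $R_0\ne0$. For large $T$, the sign of $a_0$ is that of $R_0$. So $\Ah_0\Dh$ has the sign of $x$.

In case (II), the inequality $\Delta<N\gamma^3/T$ forces $N\ge T^6$, so $W\ge cN\gamma^3$ by (c). Also $|a_0|\le|\Ah_0|+\Delta<2N\gamma^3/T$. Hence $|R_0+R_1x|\le C/T$, which for large $T$ is possible only if $R_0=0$. Then $a_0=WR_1x$, and $\Ah_0$ has the sign of $a_0$ because $|\Ah_0|>\Delta$.\eproof

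For part 2 we need many agents with large gains.

\begin{lemma}\label{count}
Suppose that $\mathcal E(\beta)>0$. There are $\tau\in(0,\beta)$ and $a,g>0$ with
\begin{equation}\label{slack}
\tau(a+\log d)<\log(pd),\qquad \tau g+(1-\tau)\log m^2>0,
\end{equation}
such that the following holds almost surely on $O_\infty$. For all large $k$, at least $e^{gk}$ agents $u$ at distance $k$ have $\Gamma_u^2\ge e^{-ak}$.
\end{lemma}

\pf{Lemma \ref{count}}
Taking $t=\alpha$ in (\ref{expo}) shows that $pd>1$. Now let $t$ be a minimizer in (\ref{expo}). Let $\widetilde F$ have density $M^{2t}/\E[M^{2t}]$ with respect to $F$, and let $\bar a$ be the mean of $-\log M^2$ under $\widetilde F$. The right derivative of $\psi$ at $t$ is $-(\bar a+\log d)$. It is finite: this is automatic for $t>0$, and for $t=0$ a derivative of $-\infty$ would contradict minimality. The first-order conditions are
\[
\log(pd)\ge\beta(\bar a+\log d)\ \text{ if }t<\alpha,\qquad \log(pd)\le\beta(\bar a+\log d)\ \text{ if }t>0 .
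\]
Put $\bar\tau=\min\{\beta,\ \log(pd)/(\bar a+\log d)\}$. Since $\psi(\alpha)=0$, these conditions give
\[
\bar\tau\psi(t)=\beta\psi(t),\qquad t\,\bar\tau(\bar a+\log d)=t\log(pd).
\]
Let $\bar g=\log(d\,\E[M^{2t}])+t\bar a$, which equals $\psi(t)+\log m^2+t(\bar a+\log d)$. Then
\[
\bar\tau\bar g+(1-\bar\tau)\log m^2=\mathcal E(\beta)>0,
\]
and in particular $\bar g>0$. Choose $\tau$ and $g$ slightly below $\bar\tau$ and $\bar g$, and then $a$ slightly above $\bar a$, so that (\ref{slack}) holds. Choose $\delta\in(0,a-\bar a)$ with $\bar g-t\delta>g$.

Let $\Gamma$ be a product of $n$ independent fidelities. By a change of measure and the law of large numbers under $\widetilde F$,
\begin{align*}
d^n\Pr\big(\Gamma^2\ge e^{-(\bar a+\delta)n}\big)
&\ge(d\,\E[M^{2t}])^n\;\widetilde\E\big[\Gamma^{-2t};\ |\log\Gamma^{-2}-\bar an|\le\delta n\big]\\
&\ge(1-o(1))\,e^{(\bar g-t\delta)n}.
\end{align*}
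Fix $n$ for which the left side, call it $\bar z$, exceeds $e^{gn}$.

Define the offspring of an agent to be those agents $n$ steps behind him for whom the $n$ additional fidelities have squared product at least $e^{-(\bar a+\delta)n}$. Each agent starts a Galton--Watson process with mean $\bar z$. By (F2), its generation sizes grow like $\bar z^{\,i}$ with a fixed positive probability. Given the types up to distance $j$, the processes started at distance $j$ are independent. By (F1), on $O_\infty$ the number of agents at distance $j$ with positive gain tends to infinity. So almost surely on $O_\infty$, some $w$ with $\Gamma_w>0$ starts a process that grows like $\bar z^{\,i}$.

For large $k$, take $i$ with $k\le|w|+in<k+n$. Generation $i$ of this process has at least $d^ne^{gk}$ members. Each has squared gain at least $\Gamma_w^2e^{-(\bar a+\delta)(k+n)}\ge e^{-ak}$. Their paths to the learner contain at least $e^{gk}$ distinct agents at distance $k$, whose gains are no smaller.\eproof

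\pf{Proposition \ref{works}, Part 2}
Take $\tau,a,g$ from Lemma \ref{count} and $c_0$ from Lemma \ref{zeta}. Let $\varepsilon$ be small enough that
\begin{gather}
\tau+\varepsilon^2+\varepsilon<\beta,\qquad \tau(a+\log d)+2\varepsilon+\varepsilon^2\log d<\log(pd),\label{e1}\\
\varepsilon\log(1/c_0)<1,\qquad 6\varepsilon<(1-\tau-\varepsilon^2)\log(1/m),\label{e2}\\
\tau g+(1-\tau)\log m^2>12\varepsilon+2\varepsilon^2\log(1/c_0).\label{e3}
\end{gather}
Let $k=\lfloor\tau T\rfloor$. Outside an event of vanishing probability, $O_T$ implies that at least $e^{gk}$ agents at distance $k$ have gains in $[e^{-ak/2},1]$. Condition on any types up to distance $k$ for which this is so.

By the pigeonhole principle, there is a power of two $G\in[e^{-ak/2}/2,\,1]$ such that at least $e^{gk}/(CT)$ agents $u$ at distance $k$ have $G\le\Gamma_u<2G$. Let $\gamma$ be the power of two in $[4G/L,\,8G/L)$. By (\ref{e1}), $(k,\gamma)$ is a test for large $T$.

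Call such an agent $u$ \emph{good} if $M_{u1^j}\ge c_0$ for $1\le j<r$ and $\zeta_{u1^j2}\ge c_0$ for $0\le j<r$. Since $\zeta_w\le M_w$, Lemma \ref{zeta} shows that each of these independent requirements has probability at least $c_0$. So the agents are good independently, each with probability at least $c_0^{2r}$. If $u$ is good, then for every $j<r$ and large $T$,
\[
2\gamma\le\gamma Lc_0^r/8\le Gc_0^r\le\Gamma_{u1^j}\zeta_{u1^j2}\le2G\le\gamma L/2 ,
\]
where the first inequality uses (\ref{e2}). Under Lemma \ref{events}(a), the agent $u1^r$ is therefore selected. The expected number of good agents grows exponentially, by (\ref{e3}). Thus, outside a further event of vanishing probability, the conclusions of Lemma \ref{events} hold and
\[
N\ge e^{gk}c_0^{2r}/(CT)\ge T^6 .
\]

Here $|x|=|\omega-\rho|\,m^{T-k-r-1}$. By Lemma \ref{events}(c) and (\ref{e3}),
\begin{equation}\label{power}
\frac{W|x|}{\Delta}\ge\frac{c\sqrt N\,m^{T-k}}{T^2L^6}\to\infty .
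\end{equation}

Suppose that $R_0\ne0$. By (\ref{power}) and Lemma \ref{events}(d), $|\Ah_0|\ge cW>\Delta$ and $\max_i|\Ah_i|\le CW$. By (\ref{det}), $|D|\ge cW^2|x|$, which is of larger order than $\Delta W+\Delta^2$. So case (I) applies.

Suppose that $R_0=0$. Then $|a_0|=WR_1|x|>2\Delta$ for large $T$. By Lemma \ref{events}(b) and (d), together with (\ref{e2}),
\[
\Delta<|\Ah_0|\le2|a_0|\le CN\gamma^3L^6|x|<N\gamma^3/T .
\]
So case (II) applies. In both cases the rule does not abstain.\eproof

\subsection{Bounds on What Can Be Learned}

We use the following standard properties of the Hellinger distance. It is a metric, it bounds the total variation distance, and it does not increase under garbling. Its square is at most $2$, is jointly convex, and is subadditive over independent components. On a finite set, $H^2(P,Q)\le\sum(P-Q)^2/P$. In this subsection constants may also depend on a number $\eta\in(0,1/2)$.

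Fix an agent $v$ and let $h=T-|v|$. For a source $\ell$ behind $v$, the composition of the maps $f_u$ from $\ell$ up to, but not including, $v$ has the form $\xi\mapsto g_\ell+\Lambda_\ell\xi$. It maps $[0,1]$ into itself, and $\E[\Lambda_\ell]=m^h$.

The first lemma bounds the information in everything that comes through an inaudible agent.

\begin{lemma}\label{quiet}
Let $|v|<T$, and condition on the types on the path from $v$ to the learner. Suppose that $n_{|v|}\Gamma_v^2\le1$ and $\Phi_v([0,1])\subset[\eta,1-\eta]$. Then the laws, in the two states, of the messages arriving through $v$, with their complete histories, satisfy $H^2\le Cm^{2h}$.
\end{lemma}

\pf{Lemma \ref{quiet}}
Condition also on the set of sources behind $v$ whose messages arrive. This set is independent of the types and the state. Let $J$ be its size, and put $\lambda=\Gamma_v^2/\eta^2$.

For $\xi\in[0,1]$, let $y_\ell(\xi)=\Phi_v(g_\ell+\Lambda_\ell\xi)$. Let $P_\xi$ be the law of the $J$ contents when the types behind $v$ are drawn from $F$, and the contents are then independent with means $y_\ell(\xi)$. We need to compare $P_0$ with $P_1$. By the Cauchy--Schwarz inequality,
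\[
H^2(P_0,P_1)\le\frac14\sup_\xi I(\xi),\qquad I(\xi)=\sum_s\frac{(\partial_\xi P_\xi(s))^2}{P_\xi(s)} .
\]

Fix $\xi_0$, and let $\bar y=\E[y_\ell(\xi_0)]$, which is the same for all $\ell$. Let $Q$ be the law of $J$ independent bits with mean $\bar y$. Every $y_\ell(\xi)$ lies in $[\eta,1-\eta]$ and is within $\Gamma_v$ of $\bar y$. Taylor's theorem gives $\E\log y_\ell(\xi_0)\ge\log\bar y-\lambda/2$, and likewise for $1-y_\ell(\xi_0)$. Jensen's inequality then yields the pointwise bound
\begin{equation}\label{jensen}
P_{\xi_0}(s)\ge e^{-J\lambda/2}\,Q(s).
\end{equation}

Let primes refer to an independent copy of the types behind $v$. Summing over one bit at a time,
\[
\sum_s\frac{P_\xi(s)P_{\xi'}(s)}{Q(s)}=\E\prod_\ell(1+\phi_\ell),\qquad
\phi_\ell=\frac{(y_\ell(\xi)-\bar y)(y'_\ell(\xi')-\bar y)}{\bar y(1-\bar y)} .
\]
We have
\[
|\phi_\ell|\le\lambda,\qquad |\partial_\xi\phi_\ell|\le\lambda\Lambda_\ell,\qquad |\partial_{\xi'}\phi_\ell|\le\lambda\Lambda'_\ell,\qquad |\partial_\xi\partial_{\xi'}\phi_\ell|\le\lambda\Lambda_\ell\Lambda'_\ell .
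\]
Differentiate once in $\xi$ and once in $\xi'$, and set both equal to $\xi_0$. The product of an unprimed and a primed $\Lambda$ has mean $m^{2h}$, whichever sources they belong to. Therefore
\[
\sum_s\frac{(\partial_\xi P_{\xi_0}(s))^2}{Q(s)}\le(J\lambda+J^2\lambda^2)(1+\lambda)^J\,m^{2h}.
\]
With (\ref{jensen}), this gives $I(\xi_0)\le2e^{3J\lambda}m^{2h}$.

It remains to average over the arrival set. The number $J$ is binomial with mean $n_{|v|}$, so $\E[e^{3J\lambda}]\le\exp(3n_{|v|}\lambda e^{3\lambda})$. This is bounded, because $\lambda$ and $n_{|v|}\lambda$ are both at most $\eta^{-2}$.\eproof

The next two lemmas are needed only for truncated histories. The first shows that anonymous counts depend little on anything but the average of the $y_\ell$.

\begin{lemma}\label{counts}
Let each of $n\ge2$ messages arrive with probability $\pi>0$, and let message $\ell$ equal $1$ with probability $y_\ell$, all independently. Let $P_y$ be the law of the numbers of $0$'s and $1$'s that arrive. If $y,y'\in[\eta,1-\eta]^n$ have the same sum, then
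\[
H(P_y,P_{y'})\le\frac{1}{\eta^2n}\sum_\ell|y_\ell-y'_\ell| .
\]
\end{lemma}

\pf{Lemma \ref{counts}}
We can move from $y$ to $y'$ within $[\eta,1-\eta]^n$ by finitely many transfers from one coordinate to another, of total size $\frac12\sum_\ell|y_\ell-y'_\ell|$. By the triangle inequality, it is enough to show that a transfer of size $\delta$ has $H\le2\delta/(\eta^2n)$.

Consider the two messages involved. If exactly one arrives, it is equally likely to be either, so the law of its content is unchanged. If both arrive, the probabilities that they contain zero, one and two $1$'s change by $\delta'(1,-2,1)$. Here $\delta'$ is the change in the product of the two coordinates, so $|\delta'|\le\delta$.

Generate each of the other contents from a fair coin with probability $2\eta$, and from a suitable biased coin otherwise. The number $J$ of arriving fair coins is binomial with parameters $n-2$ and $2\eta\pi$. Condition on both messages of the pair arriving, on which of the others arrive and which are fair, and on the contents of the biased ones.

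Let $\varphi_J$ be the binomial$(J,1/2)$ mass function. Up to a common shift, the two conditional laws of the number of $1$'s differ by $\delta'\nabla^2\varphi_J$, where $\nabla^2\varphi_J(i)=\varphi_J(i)-2\varphi_J(i-1)+\varphi_J(i-2)$. Each of them is at least $4\eta^2\varphi_{J+2}$.

Let $s_1,\dots,s_{J+2}$ be independent fair signs. Then $\nabla^2\varphi_J(i)/\varphi_{J+2}(i)$ is four times the conditional mean of $s_1s_2$, given that $i$ of the signs are positive. That conditional mean equals the average of the $\binom{J+2}2$ products of two distinct signs, and these products are orthonormal. Hence
\[
\sum_i\frac{(\nabla^2\varphi_J(i))^2}{\varphi_{J+2}(i)}=\frac{32}{(J+1)(J+2)} .
\]
The binomial formula gives $\E[1/((J+1)(J+2))]\le1/(n(n-1)(2\eta\pi)^2)$. Both messages arrive with probability $\pi^2$, so by convexity
\[
H^2\le\pi^2\cdot\frac{\delta^2}{4\eta^2}\cdot\frac{32}{n(n-1)(2\eta\pi)^2}\le\frac{4\delta^2}{\eta^4n^2},
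\]
as required.\eproof

\begin{lemma}\label{anon}
Suppose that $F$ is smooth and $m_2<dm^2$. Let $v$ be an informant of an agent $u$, with $|v|<T$. Condition on the types on the path from $u$ to the learner, and suppose that $\Phi_u([0,1])\subset[\eta,1-\eta]$. Then the laws, in the two states, of the numbers of $0$'s and $1$'s arriving through $v$ satisfy $H^2\le Cm^{2h}$.
\end{lemma}

\pf{Lemma \ref{anon}}
Let $\bar\Lambda$ be the average of $\Lambda_\ell$ over the $d^h$ sources behind $v$, and put $z_h=\E[\bar\Lambda^2]/m^{2h}$. Splitting according to the informants of $v$ gives
\[
z_h=\frac{m_2}{dm^2}\,z_{h-1}+1-\frac1d,\qquad z_0=1 .
\]
So $z_h$ is bounded. By convexity, it suffices to prove $H^2\le C\bar\Lambda^2$ conditionally on the types behind $v$. The type of $v$ himself remains random. The bound is trivial if $\bar\Lambda>\eta/2$, so assume that $\bar\Lambda\le\eta/2$.

Consider three vectors of probabilities:
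\begin{align*}
y^0_\ell&=\Phi_u\big(\mu_{01}(v)+M_vg_\ell\big),\\
y^*_\ell&=\Phi_u\big(\mu_{01}(v)+M_v\bar\Lambda+M_vg_\ell\big),\\
y^1_\ell&=\Phi_u\big(\mu_{01}(v)+M_v\Lambda_\ell+M_vg_\ell\big).
\end{align*}
The first and last correspond to the two states, and all entries lie in $[\eta/2,1-\eta/2]$.

The vector $y^*$ is obtained from $y^0$ by replacing $(\mu_{01}(v),M_v)$ with $(\mu_{01}(v)+\bar\Lambda M_v,M_v)$. The counts are a garbling of this pair. By smoothness, the corresponding laws are at Hellinger distance at most $C\bar\Lambda$.

For each type of $v$, the vectors $y^*$ and $y^1$ have the same sum, and $\sum_\ell|y^*_\ell-y^1_\ell|\le2d^h\bar\Lambda$. Lemma \ref{counts}, with $\eta/2$ in place of $\eta$, and convexity show that these laws are also at distance at most $C\bar\Lambda$. The triangle inequality finishes the proof.\eproof

\begin{lemma}\label{converse}
Let $F$ be diverse and two-sided, with $\mathcal E(\beta)<0$. If $\beta<1$, suppose also that $F$ is smooth and $m_2<dm^2$. Then nothing can be learned.
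\end{lemma}

\pf{Lemma \ref{converse}}
Let $K=\lfloor\beta T\rfloor$, and take $T$ large enough that $K\ge2$. Let $\mathcal A$ consist of the learner and the audible agents at distance less than $K$. Since $n_{|v|}\Gamma_v^2$ does not increase as one moves away from the learner, $\mathcal A$ is a subtree. Let $\mathcal C$ consist of the informants of members of $\mathcal A$ who are not themselves in $\mathcal A$. Every chain contains exactly one member of $\mathcal C$.

Reveal to the learner the types of all agents in $\mathcal A\cup\mathcal C$ at distance less than $K$. This can only increase the total variation distance, and what is revealed has the same law in both states. Whether a type is revealed depends only on revealed types closer to the learner. So the unrevealed types remain independent draws from $F$, and the observations coming through different members of $\mathcal C$ are conditionally independent.

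Let $E_\eta$ be the event that each of the learner's $d$ informants either is an ideologue or has both mutation rates at least $\eta$. It is determined by the revealed types. Since $F$ is two-sided, $\Pr(E_\eta)\to1$ as $\eta\to0$.

On $E_\eta$, we claim that the observations through any $v\in\mathcal C$ satisfy $H^2\le Cm^{2(T-|v|)}$. If the agent at distance one on the path from $v$ is an ideologue, then $H^2=0$. Otherwise that agent's map sends $[0,1]$ into $[\eta,1-\eta]$, and there are three cases. If $|v|<K$, then $v$ is inaudible and Lemma \ref{quiet} applies. If $|v|=K<T$, then Lemma \ref{anon} applies. If $|v|=K=T$, the bound $H^2\le2$ suffices.

By subadditivity, on $E_\eta$ the conditional laws of all the observations satisfy
\[
H^2\le C\sum_{v\in\mathcal C}m^{2(T-|v|)}\le\frac{Cd}{m^2}\sum_{u\in\mathcal A}m^{2(T-|u|)} .
\]
Let $t$ be a minimizer in (\ref{expo}). By Markov's inequality, an agent at distance $j$ is audible with probability at most $n_j^t\,\E[M^{2t}]^j$. The expected contribution of distance $j$ to the last sum, for $1\le j<K$, is therefore at most
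\[
d^j\,n_j^t\,\E[M^{2t}]^j\,m^{2(T-j)}=(pd)^{tT}m^{2T}e^{j\psi(t)}\le e^{T\mathcal E(\beta)},
\]
because $\psi(t)\ge0$ and $j\le\beta T$. The learner herself contributes $m^{2T}$. Hence the total variation distance between the two states is at most
\[
1-\Pr(E_\eta)+C\big(m^{2T}+Te^{T\mathcal E(\beta)}\big)^{1/2}.
\]
Let $T\to\infty$, and then $\eta\to0$.\eproof

\subsection{The Main Results}

\pf{Theorems \ref{main} and \ref{memory}}
We first determine the sign of $\mathcal E$. For $\beta=1$, the expression minimized in (\ref{expo}) equals $\log(d\,p^t\,\E[M^{2t}])$, which is nonincreasing in $t$. So
\[
\mathcal E(1)=\alpha\log(pd)+\log m^2=\alpha\log\big(pdm^{2/\alpha}\big).
\]

Suppose that $\mathcal E(1)>0$. At $t=\alpha$, the expression in (\ref{expo}) equals $\mathcal E(1)$ for every $\beta$. At $t<\alpha$, it has the sign of $\beta-\beta(t)$, where $\beta(t)$ is the ratio in the definition of $\beta^*$. This ratio is continuous on $[0,\alpha)$, is positive at $0$, and tends to $-\infty$ as $t\uparrow\alpha$. It is everywhere less than one, since $\mathcal E(1)>0$. So its maximum $\beta^*$ is attained and lies in $(0,1)$, and $\mathcal E(\beta)$ has the sign of $\beta-\beta^*$.

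\emph{Part 1 of both theorems.} Let $\mathcal L$ be the set of diverse $F$ with $\mathcal E(\beta)>0$, and let $\Pi$ be any prior concentrated on diverse distributions. Let $\hat\omega$ be the announcement of the rule with parameter $\varepsilon$. When there is an announcement, $|b_T-\hat\omega|$ is the posterior probability that it is wrong. Since $|b_T-\omega|\le|b_T-\hat\omega|+|\hat\omega-\omega|$, we get
\[
\E\big[|b_T-\omega|;\ F\in\mathcal L,\ O_T\big]\le2\Pr(\hat\omega=1-\omega)+\int_{\mathcal L}\Pr(\text{abstain},\,O_T\mid F)\,d\Pi(F).
\]
The first term tends to zero, by part 1 of Proposition \ref{works} and dominated convergence. By Fatou's lemma, the upper limit of the second is at most
\[
\int_{\mathcal L}\limsup_{T\to\infty}\Pr(\text{abstain},\,O_T\mid F)\,d\Pi(F).
\]
By part 2 of Proposition \ref{works}, for each $F\in\mathcal L$ the integrand is zero for all small $\varepsilon$. Let $\varepsilon\to0$ along a sequence. The posterior $b_T$ does not depend on $\varepsilon$, so the learner learns the state on $\mathcal L$.

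\emph{Part 2 of both theorems.} For Theorem \ref{main}, apply Lemma \ref{converse} with $\beta=1$. For Theorem \ref{memory}, it remains to check that $m_2<dm^2$. Since $\mathcal E(1)>0$ and $\alpha>1$, we have $dm_2\ge d\,p^\alpha\,\E[M^{2\alpha}]>1$. Using $m\ge m_2$, we get $dm^2\ge dm_2\,m>m\ge m_2$. So Lemma \ref{converse} applies again.\eproof

\pf{Proposition \ref{both}}
\emph{Part 1.} If the chain from source $\ell$ has agent $v_j$ at distance $j$, then
\[
y_\ell=\frac{1-M^T}{1-M}\,(\nu+\omega\delta_T)+\sum_{j=1}^TM^{j-1}\xi_{v_j},\qquad \delta_T=\frac{(1-M)M^T}{1-M^T}.
\]
The observations are thus a garbling of $\nu+\omega\delta_T$. Since $\nu$ has a density and $\delta_T\to0$, continuity of translation in $L^1$ shows that the total variation distance between the two states tends to zero.

\emph{Part 2.} Here $y_\ell=\rho+(\omega-\rho)\Gamma_\ell$. Let $P_\omega$ be the law of the observations in state $\omega$, and let $Q$ be their law when every $y_\ell$ equals $\rho$. Let primes refer to an independent copy of the types. Put
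\[
\lambda=\frac{p^T(\omega-\rho)^2}{\rho(1-\rho)},\qquad Z_h=\sum_{|v|=h}\Gamma_v\Gamma'_v,\qquad Z_0=1 .
\]
Then
\[
\sum_s\frac{P_\omega(s)^2}{Q(s)}=\E\prod_\ell(1+\lambda\Gamma_\ell\Gamma'_\ell)\le\E\,e^{\lambda Z_T}.
\]

Choose $\delta\in(0,1]$ and $\chi\in(1,1/p)$ with $(1+\delta)dm^2\le\chi$. We claim that $\E\,e^{zZ_h}\le e^{z\chi^h}$ whenever $0\le z\chi^h\le\delta$. This is clear for $h=0$. For the inductive step, use $e^y\le1+(1+\delta)y$ on $[0,\delta]$:
\[
\E\,e^{zZ_{h+1}}\le\big(\E\,e^{zMM'\chi^h}\big)^d\le\big(1+(1+\delta)zm^2\chi^h\big)^d\le e^{z\chi^{h+1}} .
\]
Since $\lambda\chi^T\to0$, it follows that $\sum_s(P_\omega(s)-Q(s))^2/Q(s)\to0$ in both states. So both laws approach $Q$ in total variation.\eproof

\end{document}
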